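# Learning Capability of Two-Hidden-Layer Neural Networks at a Prescribed Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Zhu, and Siew gave explicit weights with which a two-hidden-layer sigmoid network learns $N$ distinct samples with $m$ outputs within a prescribed error $\epsilon$, using $2\sqrt{(m+2)N}$ hidden neurons. This paper proves that, for bounded targets and fixed $m$ and $\epsilon$, $(2+o(1))\sqrt N$ hidden neurons suffice. The number of outputs thus disappears from the leading term, which is impossible for exact interpolation. The inputs are arbitrary, the quantizer factors are explicit, and no matrix is inverted. The constant 2 is optimal whenever the output weights are bounded independently of the inputs, since $2\sqrt N-5$ neurons are then necessary. For errors $\epsilon=N^{-\alpha}$, $m\ge2$, and output weights of size $N^{o(1)}$, the count $(2+o(1))\sqrt N$ persists when $\alpha<1/(2m-2)$ and fails when $\alpha>1/(2m-2)$.**

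***Index Terms*—Feedforward networks, hidden neurons, learning capability, lower bounds, memorization, neural quantizers.**

## I. Introduction

How many hidden neurons a network needs in order to learn $N$ arbitrary samples is a basic question about its capability. One hidden layer of $N$ neurons is enough [3]. Huang [1] showed that a two-hidden-layer feedforward network (TLFN) with $m$ outputs needs at most $2\sqrt{(m+2)N}$ sigmoid neurons. Huang, Zhu, and Siew [2, Theorem III.3] then computed the quantizer factors with which this network meets a given error $\epsilon$.

Later bounds for two hidden layers retain the factor $\sqrt m$. Yun, Sra, and Jadbabaie [4] interpolate arbitrary samples with about $2\sqrt{mN}$ hard-tanh neurons. They remove the factor for one-hot labels, but only by adding a third hidden layer. Madden [5] interpolates generic samples with about $2\sqrt{2mN}$ neurons for analytic nonpolynomial activations. The constructions with sublinearly many parameters in [6] and [7] need separated inputs and growing depth.

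For exact interpolation the factor cannot be removed. The network must have at least $mN$ parameters [5], so a TLFN with fixed input and output dimensions needs $(2-o(1))\sqrt{mN}$ neurons. This argument does not apply when $\epsilon$ is prescribed, as it is in [2]. There, Sontag's bound [8] only requires about $\sqrt{2N}$ neurons.

This paper shows that a prescribed error changes the answer. For targets in $[-1,1]^m$ and fixed $m$, the results are as follows.

1) For fixed $\epsilon$, $(2+o(1))\sqrt N$ hidden neurons suffice, with output weights chosen before the samples are seen (Theorem III.1).
2) Under any bound on the output weights that does not depend on the inputs, $2\sqrt N-5$ hidden neurons are necessary. The hidden weights are unrestricted (Theorem IV.1).
3) Let $\epsilon=N^{-\alpha}$ and $\kappa=2\alpha m/(1+2\alpha)$. For output weights of size $N^{o(1)}$, the required number lies asymptotically between $2\sqrt{\max(1,\kappa)N}$ and $2\sqrt{(\lfloor\kappa\rfloor+1)N}$ (Theorem IV.3).

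The construction borrows the sorting, grouping, and quantizers of [1] and [2]. Combining a ramp with steps goes back to Sontag [9], and giving each sample one unsaturated neuron, with alternating signs, follows [4]. The new ingredient is a random zigzag path through the targets. Its segments are almost uniformly distributed whatever the targets are, so one stock of output weight vectors serves every group with almost no waste.

Section II recalls Huang's network and fixes notation. Section III gives the construction, Section IV proves the lower bounds, and Section V concludes.

## II. Review of Huang's Network

### A. Basic Structure

Huang's network sorts the inputs along a direction and cuts them into $J$ groups. A shared set of $N/J$ first-layer neurons supplies features. Each group has $m$ second-layer neurons, whose weights solve a linear system, and two quantizer neurons that inhibit them outside the group. The total $N/J+(m+2)J$ has minimum $2\sqrt{(m+2)N}$. Theorem III.3 of [2] gives quantizer factors $T$ and $U$ that guarantee error $\epsilon$. Both depend on the solutions of the linear systems.

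### B. Notation

Let $g(x)=1/(1+e^{-x})$. Here $K\ge1$ and $L\ge1$ denote the widths of the two hidden layers. A TLFN computes

$$\mathbf O(\mathbf x)=\mathbf v_0+\sum_{j=1}^L\mathbf v_j\,g(p_j(\mathbf x)),\qquad p_j(\mathbf x)=a_{j0}+\sum_{k=1}^Ka_{jk}\,g(\mathbf w_k\cdot\mathbf x+b_k).$$

It is *$B$-bounded* if all entries of $\mathbf v_0,\dots,\mathbf v_L$ have absolute value at most $B$. Huang's network is $B$-bounded with $B$ depending only on the range of the targets.

The samples $(\mathbf x_i,\mathbf t_i)$, $i=1,\dots,N$, $N\ge2$, have distinct inputs in $\mathbf R^n$ and targets scaled to $[-1,1]^m$. A network *learns them within* $\epsilon\in(0,1)$ if $\|\mathbf O(\mathbf x_i)-\mathbf t_i\|\le\epsilon$ for all $i$, in the Euclidean norm. The dimension $n\geq 1$ is arbitrary throughout.

## III. Proposed Learning Algorithm

### A. Selection of Quantizer Factors

Choose an affine function $z(\mathbf x)$ that maps the inputs to distinct points of $[0,1]$. Reindex so that $z_i=z(\mathbf x_i)$ increases, and put $\Delta=\min_i(z_{i+1}-z_i)$. Cut the sorted samples into $K$ consecutive nonempty groups.

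A *switching sequence* consists of zeros, then at most one entry in $[1/4,3/4]$, then ones. Any of the three parts may be empty.

*Lemma III.1:* Suppose that, for each $j=1,\dots,L$, the numbers $h_{ji}$ form a switching sequence as $i$ runs through any one group. Given $0<\eta\le1/2$, set

$$U=\frac{12}{\Delta}\ln\frac2\eta,\qquad T=\frac2\Delta\ln\frac{UK}{\eta}.\tag{1}$$

Then the hidden layers defined in (2), of widths $K$ and $L$, satisfy $|g(p_j(\mathbf x_i))-h_{ji}|\le\eta$ for all $i,j$.

*Proof:* Since $g'>1/6$ on $[0,1]$, the numbers $g(z_i)$ are at least $\Delta/6$ apart. For neuron $j$ and group $k$, define $\tau_{jk}\in[0,1]$ in three cases.

Case 1: some $h_{ji}$ in the group lies in $[1/4,3/4]$. Put $\tau_{jk}=g(z_i)-g^{-1}(h_{ji})/U$. The last term has absolute value at most $(\ln3)/U\le\Delta/12$.

Case 2: there is no such entry, and the first 1 is at sample $i$. Put $\tau_{jk}=g(z_i)-\Delta/12$.

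Case 3: all entries are 0. Put $\tau_{jk}=1$.

In each case $g(U(g(z_i)-\tau_{jk}))$ reproduces the intermediate entry exactly, if there is one. It reproduces the other entries of the group within $e^{-U\Delta/12}=\eta/2$.

Let $c_k$ be the midpoint of the gap between groups $k$ and $k+1$. The first layer consists of the neuron $g(z)$ and the $K-1$ quantizers $g(T(z-c_k))$. Set

$$p_j=U\Big(g(z)-\tau_{j1}-\sum_{k=1}^{K-1}(\tau_{j,k+1}-\tau_{jk})\,g(T(z-c_k))\Big).\tag{2}$$

At a sample, each quantizer is within $e^{-T\Delta/2}$ of the corresponding step function. For a sample in group $k$, therefore, $p_j(\mathbf x_i)$ is within $UKe^{-T\Delta/2}=\eta$ of $U(g(z_i)-\tau_{jk})$. As $g$ is $1/4$-Lipschitz, the total error is at most $\eta/2+\eta/4$. ■

### B. Determination of Output Weights

Lemma III.1 lets every second-layer neuron switch on once in each group, but its output weight vector is the same in all groups. The next lemma shows that about one neuron per sample of a group is nevertheless enough to fit several outputs at once.

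*Lemma III.2:* Let $s\ge1$ and $0\le k<m$ be integers, let $q\ge1$, and put $P=(36ms^3q)^k$. Let $G$ be a multiple of $s$ with

$$G\ge3s^3P\ln(12sP).\tag{3}$$

There is a list of at most $e^{4/s}G$ vectors $\mathbf v_j\in\mathbf R\times\mathbf R^k$, with entries bounded by $36ms^2$ in absolute value, that has the following property. For any $(y_i,\mathbf u_i)\in[-1,1]\times[-1,1]^k$, $i=1,\dots,G$, there are switching sequences $(h_{ji})_{i=1}^G$ such that

$$\sum_jh_{ji}\mathbf v_j=(y_i,\hat{\mathbf u}_i),\qquad\|\hat{\mathbf u}_i-\mathbf u_i\|_\infty\le1/q.\tag{4}$$

*Proof:* Put $\rho=9ms^2$ and $\delta=1/(2sq)$, so that $P=(2\rho/\delta)^k$. We process the samples in $G/s$ consecutive blocks of length $s$. Each block uses $s+2$ neurons not used before, and these stay at 1 afterwards. Unused neurons stay at 0.

We maintain that the vectors used by all earlier blocks sum to $(0,\boldsymbol\sigma)$ with $\|\boldsymbol\sigma\|_\infty\le1/q$. Initially $\boldsymbol\sigma=\mathbf 0$.

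*Step 1: a path through one block.* Number the samples of the block by $l=1,\dots,s$. Put

$$\theta_l=\frac12+\frac{(-1)^ly_l}{2\rho}\in[1/4,3/4].$$

Let $\beta_l=(-1)^l\rho$ for $0\le l\le s$, and let $\beta_{-1}=\beta_{s+1}=0$. Draw $\mathbf A$ uniformly from $[-\rho,\rho]^k$, independently of the past. Define $\mathbf S_0=\mathbf A$ and

$$\mathbf d_l=\frac{\mathbf u_l-\mathbf S_{l-1}}{2\theta_l},\qquad\mathbf S_l=\mathbf S_{l-1}+2\mathbf d_l\qquad(1\le l\le s).\tag{5}$$

Each target then lies on a segment of the path with vertices $(\beta_l,\mathbf S_l)$:

$$(y_l,\mathbf u_l)=(1-\theta_l)(\beta_{l-1},\mathbf S_{l-1})+\theta_l(\beta_l,\mathbf S_l).\tag{6}$$

Add an entry step $\mathbf d_0=\mathbf A-\boldsymbol\sigma$ and an exit step $\mathbf d_{s+1}=-\mathbf S_s$. Put $\omega_0=\omega_{s+1}=1$ and $\omega_l=2$ otherwise. Round each $\mathbf d_l$ to a nearest point $\hat{\mathbf d}_l$ of $\delta\mathbf Z^k$. For $l=0,\dots,s+1$, the block requests a neuron of *type* $(l,\hat{\mathbf d}_l)$, whose vector is

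$$(\beta_l-\beta_{l-1},\ \omega_l\hat{\mathbf d}_l).\tag{7}$$

Neuron 0 switches on just before the block, and neuron $s+1$ just after it. For $1\le l\le s$, neuron $l$ is 0 before sample $l$, equals $\theta_l$ there, and is 1 afterwards.

Without rounding, (6) shows that all outputs in the block would be exact, and the sum after the block would be zero. Rounding leaves the first coordinate unchanged and moves each other coordinate by at most $(\delta/2)\sum_l\omega_l=(s+1)\delta\le1/q$. This gives (4) and preserves the condition on $\boldsymbol\sigma$.

*Step 2: the requests are nearly uniform.* Both $(1-\theta_l)/\theta_l$ and $1/(2\theta_l)$ lie in $[e^{-3/\rho},e^{3/\rho}]$, and

$$\mathbf S_l=-\frac{1-\theta_l}{\theta_l}\mathbf S_{l-1}+\frac{\mathbf u_l}{\theta_l}.$$

By induction, $\mathbf S_l=\lambda\mathbf A+\mathbf c$, where the scalar $\lambda$ and the vector $\mathbf c$ do not depend on $\mathbf A$, $|\ln|\lambda||\le3l/\rho$, and $\|\mathbf c\|_\infty\le2le^{3l/\rho}$. Hence every $\mathbf d_l$, $0\le l\le s+1$, has the same form, with

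$$|\ln|\lambda||\le3s/\rho,\qquad\|\mathbf c\|_\infty\le2se^{3s/\rho}.$$

Given the past, $\hat{\mathbf d}_l$ therefore equals any specified point with probability at most

$$\big(\delta e^{3s/\rho}/(2\rho)\big)^k\le e^{1/(3s)}/P.\tag{8}$$

Moreover, $\|\mathbf d_l\|_\infty\le X:=e^{3s/\rho}(\rho+2s)$. Let $\Lambda$ be the set of roundings of points of $[-X,X]^k$. Since $X+\delta\le\rho e^{6s/\rho}<2\rho$, we have

$$|\Lambda|\le\big(2(X+\delta)/\delta\big)^k\le e^{2/(3s)}P\le2P.$$

The same inequality bounds the entries of (7) by $4\rho=36ms^2$.

*Step 3: the stock of neurons.* Put $\mu=Ge^{1/(3s)}/(sP)$. The list contains $\lfloor(1+1/s)\mu\rfloor$ neurons of each type in $\{0,\dots,s+1\}\times\Lambda$. It does not depend on the samples, and its length is at most

$$(s+2)\,e^{2/(3s)}P\,(1+1/s)\mu=(1+2/s)(1+1/s)e^{1/s}G\le e^{4/s}G.$$

A block requests a given type at most once, with conditional probability bounded by (8). The number of requests for that type is thus stochastically dominated by a binomial variable of mean at most $\mu$. By Chernoff's bound it exceeds $(1+1/s)\mu$ with probability at most $e^{-\mu/(3s^2)}$. By (3), the probability that some type runs out is at most

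$$6sP\,e^{-G/(3s^3P)}\le1/2.$$

Hence some choice of the vectors $\mathbf A$ meets all requests. ■

### C. Number of Hidden Neurons

The two lemmas give the main theorem.

*Theorem III.1:* Let $0<\epsilon<1$, and let $s\ge1$ and $1\le r\le m$ be integers. Put

$$q=(2\sqrt m/\epsilon)^{1/r},\qquad P=(36ms^3q)^{m-r},$$

and suppose that

$$\sqrt{N/r}\ge3s^3P\ln(12sP).\tag{9}$$

Then any $N$ samples with distinct inputs and targets in $[-1,1]^m$ are learned within $\epsilon$ by a $36ms^2$-bounded TLFN with

$$K\le\sqrt{rN}+1,\qquad L\le e^{4/s}\big(\sqrt{rN}+rs\big).\tag{10}$$

The output weights do not depend on the samples. The quantizer factors are given by (1) with $\eta=\epsilon/(72m^{3/2}s^2L)$.

In particular, for fixed $m$ and $\epsilon$, $(2+o(1))\sqrt N$ hidden neurons suffice.

*Proof:* Let $G$ be the least multiple of $s$ that is at least $\sqrt{N/r}$. Form $K=\lceil N/G\rceil$ consecutive groups of size $G$. When applying Lemma III.2 to the last group, pad it with zero targets if necessary.

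The second layer consists of $r$ copies of the list in Lemma III.2, with $k=m-r$. This gives (10).

Let $\mathbf u_i^{(1)}$ consist of the last $m-r$ coordinates of $\mathbf t_i$. For $c=1,\dots,r$, apply Lemma III.2 in each group to $(t_{ic},\mathbf u_i^{(c)})$, using copy $c$, and set

$$\mathbf u_i^{(c+1)}=q\big(\mathbf u_i^{(c)}-\hat{\mathbf u}_i^{(c)}\big)\in[-1,1]^{m-r}.\tag{11}$$

For each vector of copy $c$, send its first coordinate to output $c$. Send its other coordinates, multiplied by $q^{1-c}$, to the last $m-r$ outputs. All remaining output weights and biases are zero.

If the neurons took exactly the values $h_{ji}$, the first $r$ outputs would be exact. The others would equal

$$\sum_{c=1}^rq^{1-c}\hat{\mathbf u}_i^{(c)}=\mathbf u_i^{(1)}-q^{-r}\mathbf u_i^{(r+1)},$$

with Euclidean error at most $\sqrt m\,q^{-r}=\epsilon/2$. Realizing the $h_{ji}$ by Lemma III.1 adds an error of at most $L\eta\cdot36ms^2\sqrt m=\epsilon/2$.

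For the last assertion take $r=1$ and $s=\lceil\ln N\rceil$. Then (9) holds for all large $N$. ■

*Remark 1:* The count $(2+o(1))\sqrt N$ also holds when $m$ and $\epsilon$ vary with $m\ln(2m/\epsilon)=o(\ln N)$. Take $r=1$ and let $s\to\infty$ so slowly that $s^3P=N^{o(1)}$.

*Remark 2:* For $r=m$, condition (9) does not involve $\epsilon$, and one obtains $(2+o(1))\sqrt{mN}$ neurons, the sigmoid counterpart of [4]. Thus, for fixed $m$ and large $N$, the network is smaller than that of [2] at every accuracy. The cases $r<m$ are the ones that go below the parameter count for exact interpolation.

### D. Summary of the Algorithm

**Input:** the samples, the error $\epsilon$, and integers $r,s$ satisfying (9).

step 1: **Grouping.** Project and sort the inputs, and cut them into groups of size $G$.

step 2: **Output weights.** Install the $r$ scaled copies of the list in Lemma III.2.

step 3: **Assignment.** For each group and copy, assign neurons by (5) and (7). If a type runs out, repeat with new random vectors. Then update the residuals by (11).

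step 4: **Hidden weights.** Compute $U$ and $T$ from (1), and the weights from (2).

Each assignment in step 3 takes at most two attempts on average.

## IV. Lower Bounds on the Number of Hidden Neurons

The inputs in this section lie on the first coordinate axis, so they are treated as real numbers.

### A. Arbitrary Accuracy

We use Wilkie's theorem [10] that the real exponential field $\mathbf R_{\exp}$ is o-minimal, together with cell decomposition [11]. The following lemma is a splitting property of indiscernible sequences, of a kind familiar in model theory [12], [13]. A proof is included for the exact form needed.

*Lemma IV.1:* Let $M\ge1$, and let finitely many functions $F(\boldsymbol\vartheta;y_1,\dots,y_r)$, $\boldsymbol\vartheta\in\mathbf R^d$, be definable in $\mathbf R_{\exp}$ with parameters. Here $d$ and $r$ may depend on $F$. There are reals $z_1<\dots<z_M$ with the following property.

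For every $d$ and $\boldsymbol\vartheta\in\mathbf R^d$, the set $\{1,\dots,M\}$ splits into at most $2d+1$ intervals, called *pieces*. For every $F$ with this $d$, and for indices $l_1<\dots<l_r$ in pieces that are not singletons, the sign of $F(\boldsymbol\vartheta;z_{l_1},\dots,z_{l_r})$ depends only on which piece contains each index.

*Proof:* By Ramsey's theorem and compactness, some elementary extension $\mathcal M$ of $\mathbf R_{\exp}$ contains a strictly increasing sequence $(\xi_u)_{u\in\mathbf R}$ that is indiscernible over $\mathbf R$.

For finite $S\subset\mathbf R$, an *$S$-shape* is the set of increasing tuples $\mathbf u$ of a given length whose entries lie in prescribed components of $\mathbf R\setminus S$. Shapes are open and convex. Call $S$ *good for* $A\subset\mathcal M$ if the type of $\xi_{\mathbf u}$ over $A$ is constant on every $S$-shape. The empty set is good for $\mathbf R$.

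We claim that if $S$ is good for $A$ and $b\in\mathcal M$, then adding at most one point to $S$ makes it good for $A\cup\{b\}$.

For an $A$-definable function $f$, put $\chi_f(\mathbf u)=\operatorname{sign}(f(\xi_{\mathbf u})-b)$ on increasing tuples avoiding $S$. Let $Z_f$ be the set where $\chi_f$ is not locally constant. By cell decomposition, the type of $\xi_{\mathbf u}$ over $A\cup\{b\}$ is determined by its type over $A$ and all the signs $\chi_f(\mathbf u)$. Since shapes are connected, it suffices to find one real number that is an entry of every tuple of every $Z_f$.

First, any $\mathbf u\in Z_f$ and $\mathbf v\in Z_{f'}$ share an entry. Otherwise, goodness makes the sign of $f(\xi_{\mathbf u'})-f'(\xi_{\mathbf v'})$ constant for $\mathbf u'$ near $\mathbf u$ and $\mathbf v'$ near $\mathbf v$. Each of the two functions takes there a value $\le b$ and a value $\ge b$, so this constant sign is zero. Then $f(\xi_{\mathbf u'})$ is constant near $\mathbf u$, a contradiction.

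Now suppose that $\mathbf u\in Z_f$ lies in a shape $D$. The hyperplanes $\{y_l=u_k\}$ cover $Z_f$, so they cut $D$ into open convex chambers on each of which $\chi_f$ is constant.

These constants are not all equal. Indeed, for $\mathbf y\in D$ and small $t>0$, the points $\mathbf y\pm t\mathbf 1$ lie in chambers. The pairs $(\mathbf y-t\mathbf 1,\mathbf y)$ and $(\mathbf y,\mathbf y+t\mathbf 1)$ interleave in the same way, so by goodness the values of $f$ at these three points are monotone. Equal constants would therefore make $\chi_f$ constant on $D$.

Consequently, two chambers with different constants share a facet. This facet lies in $Z_f$ and is relatively open in a hyperplane $\{y_l=u^*\}$. Given any $\mathbf v\in Z_{f'}$, choose a point of the facet whose other entries avoid those of $\mathbf v$. The two tuples share an entry, so $u^*$ is an entry of $\mathbf v$. This proves the claim.

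Applying the claim $d$ times, every $\boldsymbol\vartheta\in\mathcal M^d$ has a set $S$ with $|S|\le d$ that is good for $\mathbf R$ together with the entries of $\boldsymbol\vartheta$. The points of $S$ and the components of its complement give the required pieces for $z_l=\xi_l$. The property asserted of $(z_1,\dots,z_M)$ is first order, so some real tuple also has it. ■

*Theorem IV.1:* For all $N\ge2$, $B\ge1$, and $0<\epsilon<1$, there are $N$ samples such that every $B$-bounded TLFN learning them within $\epsilon$ satisfies

$$(K+1)(L+4)\ge N+3.\tag{12}$$

In particular, $K+L\ge2\sqrt N-5$.

*Proof:* We may assume $K,L<N$, since otherwise (12) is immediate. Put $Q=\lceil2NB/(1-\epsilon)\rceil$ and $\Gamma=\{g^{-1}(c/Q):c=1,\dots,Q-1\}$. For first-layer parameters $\boldsymbol\vartheta\in\mathbf R^{2K}$, write

$$\boldsymbol\phi(y)=\big(1,g(w_1y+b_1),\dots,g(w_Ky+b_K)\big).$$

For all $K<N$ and all nonconstant $\boldsymbol\tau\in\Gamma^{K+2}$, consider the functions

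$$\det[\boldsymbol\phi(y_k)]_{k=1}^{K+1},\qquad\det[\boldsymbol\phi(y_k),\tau_k]_{k=1}^{K+2}.\tag{13}$$

Apply Lemma IV.1 to them with $M=2N-1$. The samples have inputs $z_{2i-1}$ and targets $((-1)^i,0,\dots,0)$. The points $z_{2i}$ are auxiliary.

Take a network learning these samples, and let $f$ be its first output. At distinct points $y_k$, the vectors $(g(wy_k+b))_k$ span the whole space, because their limits include all step vectors. Hence each determinant (13) at such points is a nonzero analytic function of $\boldsymbol\vartheta$. After a small perturbation of $\boldsymbol\vartheta$, none vanishes at any increasing tuple of the $z_l$, and still $(-1)^if(z_{2i-1})>(1-\epsilon)/2$.

Take the pieces for this $\boldsymbol\vartheta$. Call a step $(l,l+1)$ *regular* if it lies within one piece. At most $4K$ steps are not regular.

*Step 1: assigning steps to neurons.* For each $i<N$, the function $(-1)^{i+1}f$ increases by more than $(1-\epsilon)/2$ on one of the steps $(2i-1,2i)$ and $(2i,2i+1)$. Select such a step. Assign it to a neuron $j$ for which $(-1)^{i+1}v_{j1}g(p_j)$ increases there by more than $(1-\epsilon)/(2N)$. Then $g(p_j)$ changes by more than $1/Q$, so some threshold in $\Gamma$ lies strictly between the two values of $p_j$.

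A selected step is adjacent to at most one other selected step. If two adjacent steps are assigned to the same neuron, it moves in opposite directions on them. Its two intervals of values are then nested, and we choose the same threshold for both.

*Step 2: a neuron receives at most $K+1$ regular steps.* Suppose that $p=\mathbf a\cdot\boldsymbol\phi$ receives regular steps $(l_k,l_k+1)$, $l_1<\dots<l_{K+2}$, with thresholds $\tau_k$. There are $\lambda_k\in(0,1)$ such that

$$\boldsymbol\psi_k=(1-\lambda_k)\boldsymbol\phi(z_{l_k})+\lambda_k\boldsymbol\phi(z_{l_k+1})$$

satisfies $\mathbf a\cdot\boldsymbol\psi_k=\tau_k$. If $\boldsymbol\tau$ is nonconstant, we use the resulting identity $\det[\boldsymbol\psi_k,\tau_k]_{k=1}^{K+2}=0$. If it is constant, every $\boldsymbol\psi_k$ is orthogonal to $\mathbf a-(\tau_1,0,\dots,0)$. This vector is nonzero because $p$ is nonconstant, and we use $\det[\boldsymbol\psi_k]_{k=1}^{K+1}=0$.

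In either case, expand the determinant linearly in each row. The result is a combination, with positive coefficients, of determinants (13) in which one endpoint of each step is chosen.

A term that uses a point twice comes from two adjacent steps. These have equal thresholds, so the term has two equal rows and vanishes. All other terms are nonzero and, by Lemma IV.1, have the same sign. There is at least one such term, given by the left endpoints. The determinant is therefore nonzero, a contradiction.

The two steps give $L(K+1)\ge N-1-4K$, which is (12). The last assertion follows from $K+L+5\ge2\sqrt{(K+1)(L+4)}$. ■

*Remark 3:* Without a bound on the output weights, apply Lemma IV.1 to $f$ itself, which has $d=(K+2)(L+2)-3$ parameters. Alternating targets force all pieces to be singletons. This recovers Sontag's inequality $N\le2d+1$ [8], and hence $K+L\ge\sqrt{2N}-4$.

### B. High Accuracy

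We next show that more neurons are needed when $\epsilon$ decreases quickly with $N$. Warren's theorem [14] gives the following bound. For $M\ge W$ real polynomials of degree at most $D$ in $W$ variables, the set where none vanishes has at most $2(4eDM/W)^W$ connected components. As in [15], it applies to sigmoid neurons on integer inputs after a change of variables.

*Lemma IV.2:* Let $Y\subset\{1,\dots,N\}\times\mathbf R$ be finite, and put $W=(K+1)L+2K$ and $D=K(N+1)$. As the hidden weights vary, the number of truth patterns of the inequalities $p_j(i)>\tau$, for $1\le j\le L$ and $(i,\tau)\in Y$, is at most

$$2D^{2K}\big(8e(1+|Y|/K)\big)^W.$$

*Proof:* Choose one network for each pattern. By slightly lowering the second-layer biases, assume that no equality $p_j(i)=\tau$ occurs. Let $R$ exceed all $|a_{jk}|$ in these finitely many networks.

Put $x_k=e^{-b_k}$ and $y_k=e^{-w_k}$. Substitute $a_{jk}=R\,C_D(\zeta_{jk})$, where $C_D$ is the Chebyshev polynomial of degree $D$. Multiplying $p_j(i)-\tau$ by the positive number $\prod_k(1+x_ky_k^i)$ gives a polynomial of degree at most $2D$ in the $W$ variables $x_k,y_k,\zeta_{jk}$. To these $L|Y|$ polynomials add the $W$ polynomials $x_k$, $y_k$, and $C_D'(\zeta_{jk})$.

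Every number in $(-1,1)$ has $D$ preimages under $C_D$, separated by zeros of $C_D'$. Each pattern therefore occupies at least $D^{W-2K}$ components, and different patterns occupy different components. Divide Warren's bound by $D^{W-2K}$ and use $L/W\le1/K$. ■

*Theorem IV.2:* Fix $m$, $\alpha>0$, and $0<\gamma<1$, and put $\kappa=2\alpha m/(1+2\alpha)$. Let $\epsilon=N^{-\alpha+o(1)}$ and $1\le B\le N^{o(1)}$. Take the inputs $1,\dots,N$ and independent uniform targets in $[-1,1]^m$. With probability tending to one, no $B$-bounded TLFN with $K+L\le2\sqrt{\gamma\kappa N}$ learns them within $\epsilon$.

*Proof:* Fix such $K$ and $L$. All estimates below are uniform in them. Put $Q=\lceil BL/\epsilon\rceil$, so that

$$\ln Q\le(\alpha+1/2+o(1))\ln N.$$

Let $Y_0=\{1,\dots,N\}\times\{g^{-1}(c/Q):c=1,\dots,Q-1\}$. By Lemma IV.2 with one second-layer neuron, the number $F$ of patterns of a single neuron on $Y_0$ satisfies $\ln F=O(K\ln N)$.

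We thin $Y_0$ by Dudley's sampling argument [16]. Two patterns that differ in more than $N$ places are distinguished by a uniform element of $Y_0$ with probability greater than $1/Q$. By a union bound, some $Y\subset Y_0$ with

$$|Y|\le\lceil2Q\ln F\rceil=O(QK\ln N)$$

distinguishes all such pairs. The number of thresholds exceeded by $p(i)$, divided by $Q$, is within $1/Q$ of $g(p(i))$. Hence two neurons $p,\tilde p$ with the same pattern on $Y$ satisfy

$$\sum_{i=1}^N|g(p(i))-g(\tilde p(i))|\le3N/Q.\tag{14}$$

Divide $[-B,B]$ into $2Q$ equal intervals, each of length at most $\epsilon/L$. Classify the networks by the patterns of their $L$ second-layer neurons on $Y$ and by the intervals containing their output weights and biases. We have $W\le\gamma\kappa N+O(\sqrt N)$ and $\kappa(\alpha+1/2)=\alpha m$. By Lemma IV.2, the logarithm of the number of classes is therefore at most

$$W(\ln Q+O(\ln\ln N))+O(\sqrt N\ln N)\le(\gamma\alpha m+o(1))N\ln N.\tag{15}$$

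For two networks in one class, (14) shows that the absolute differences in any one output coordinate sum over the inputs to at most

$$3NBL/Q+N(L+1)\epsilon/L\le5N\epsilon.$$

All target arrays learned by a class thus lie in an $\ell_1$ ball of radius $6mN\epsilon$ in $\mathbf R^{mN}$. The probability of such a ball is at most

$$\frac{(6mN\epsilon)^{mN}}{(mN)!}\le(6e\epsilon)^{mN}=e^{-(\alpha m+o(1))N\ln N}.$$

Sum over the classes using (15), and over the $O(N)$ pairs $(K,L)$. Since $\gamma<1$, the sum tends to zero. ■

### C. Comparison of the Bounds

Let $H(N,m,\epsilon,B)$ be the least $H$ such that any $N$ samples are learned within $\epsilon$ by some $B$-bounded TLFN with at most $H$ hidden neurons.

*Theorem IV.3:* Fix $m$ and $\alpha\ge0$, and put $\kappa=2\alpha m/(1+2\alpha)$. Let $\epsilon=N^{-\alpha+o(1)}<1$, and let $B\to\infty$ with $B=N^{o(1)}$. Then

$$(2-o(1))\sqrt{\max(1,\kappa)N}\le H(N,m,\epsilon,B)\le(2+o(1))\sqrt{(\lfloor\kappa\rfloor+1)N}.$$

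In particular, for $m\ge2$, the relation $H=(2+o(1))\sqrt N$ holds if $\alpha<1/(2m-2)$ and fails if $\alpha>1/(2m-2)$.

*Proof:* The lower bound follows from Theorems IV.1 and IV.2. For the upper bound, apply Theorem III.1 with $r=\lfloor\kappa\rfloor+1\le m$ and $s=\lfloor\sqrt{B/(36m)}\rfloor$. Then $P=N^{\alpha(m-r)/r+o(1)}$. The inequality $r>\kappa$ is equivalent to $\alpha(m-r)/r<1/2$, so (9) holds for large $N$. Finally, $\kappa-1$ has the sign of $\alpha-1/(2m-2)$. ■

## V. Conclusion

The guarantee of [2, Theorem III.3] has been improved in three ways.

1) At a prescribed error, the number of hidden neurons falls from $2\sqrt{(m+2)N}$ to $(2+o(1))\sqrt N$, with the same depth and activation and with arbitrary distinct inputs.
2) The quantizer factors no longer depend on the solution of a linear system.
3) The new leading constant is optimal when the output weights are bounded independently of the inputs. For output weights of size $N^{o(1)}$, the accuracy exponent at which it ceases to be attainable is exactly $1/(2m-2)$.

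These results concern training error, and condition (9) requires large $N$. No claim is made about generalization or about small data sets. Two questions remain open: whether unrestricted output weights can lower the constant from $2$ toward $\sqrt2$, and what the exact constant in Theorem IV.3 is when $\kappa\ge1$.
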